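\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{Algorithm}{Algorithm}[section]

\title{SOPE: Exact Minimax Estimation for Multiple Class\\ Non-monotone Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Normal data with a monotone missing pattern admit explicit estimators and an exact decision theory. Both rest on a triangular symmetry that non-monotone data lack. We show that the minimax theory nevertheless carries over. Consider several normal classes with an unrestricted common covariance matrix, under Kullback--Leibler loss. Define the monotone rearrangement of a design by moving the observed positions of each row to the front. Its minimax risk is an explicit number that depends only on how many entries each row has. We prove that this number is a lower bound for every design. It is the \emph{exact finite-sample minimax risk} whenever the patterns occur in balanced proportions, contain a nested chain, and the sample is large enough. For blockwise designs, a constant multiple of the dimension is large enough. The optimum is attained by a non-iterative algorithm, SOPE. For arbitrary designs, the same number is the minimax risk up to a factor that tends to one when each class has many more complete rows than there are features and classes. We also give finite-sample guarantees for discriminant analysis.
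\end{abstract}

\section{Introduction}
In a longitudinal study, patients who leave and never return produce a monotone missing pattern. A patient who skips a visit and comes back destroys it. The same happens when sensors fail temporarily, when a questionnaire is split into forms, or when studies that measured different variables are merged. Many incomplete data sets are therefore not monotone.

For monotone data from several normal classes with a common covariance matrix, Nguyen et al.\ \cite{epem} compute the maximum likelihood estimators (MLEs) by a non-iterative algorithm, EPEM. They use the result to approximate the distribution of the data and to classify. Two questions follow. How accurately can that distribution be learned when the pattern is not monotone? Can a non-iterative method reach this accuracy? An exact answer looks unlikely, since already for two features the non-monotone likelihood equations have degree nine and the likelihood can have several modes \cite{hs}.

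In this paper, we give an exact answer for a broad family of designs and an asymptotically sharp answer in general. \emph{In the minimax sense, an incomplete row counts only through the number of its observed entries.} The identity of those entries drops out, and the monotone model of \cite{epem} determines the answer.

Our contributions are the following: (1) We show that the minimax risk of every design is at least that of its monotone rearrangement, which has a closed form; (2) We prove that the two risks are equal, with no error term, for balanced designs with a chain and enough rows, including designs whose dimension is proportional to the sample size; (3) We attain this risk by an algorithm, SOPE (\textit{Sorted One-Pass Estimation}), whose parameter estimates reduce to those of EPEM on monotone data; (4) We prove equality up to a factor $1+o(1)$ for arbitrary patterns. No result assumes a bound on the means or on the condition number of the covariance matrix.

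Section \ref{sec:related} discusses earlier work. Section \ref{sec:method} states the main theorems and the algorithm. Section \ref{sec:lda} treats discriminant analysis, and Section \ref{sec:examples} gives examples. We conclude with what remains open. The proofs are in the appendices.

\section{Related Works}\label{sec:related}
The relevant literature falls into three groups. The first concerns computation. Wilks \cite{wilks} studied the bivariate non-monotone problem, and Anderson \cite{anderson} factorized the monotone likelihood. Rubin \cite{rubin} extended the factorization to further patterns, while Andersson and Perlman \cite{ap} recovered it for any pattern by imposing conditional independences. The DPER algorithm \cite{dper} avoids iteration by treating one pair of features at a time. The update used in SOPE is not new: it is an online EM step \cite{titterington,cm}, and adjusting the estimates one pattern at a time goes back to Hocking and Smith \cite{hocking}. Our contribution is its exact optimality when the patterns are sorted by length and a Student correction is added.

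The second group gives exact minimax results through invariance under triangular matrices. It begins with James and Stein \cite{js} for complete data and continues with \cite{eaton,konno,sun} for monotone data. Least favorable sequences of priors for complete data are constructed in \cite{tk}. Liang and Barron \cite{lb} found minimax predictive densities for location, scale and regression problems, and the use of Student densities for classification goes back to Geisser \cite{geisser}. The monotone value in Theorem \ref{th:lower} is what this theory suggests, one regression at a time, and we include a direct proof. Our passage to other designs uses covariance matrices with widely dispersed eigenvalues, a limit studied for complete data by Takemura and Sheena \cite{ts}.

The third group gives rates of convergence for general patterns. Examples include covariance estimation \cite{lounici,cz}, regression with blockwise missing covariates \cite{rb}, and estimation when missingness may depend on the values \cite{verchand}. These results do not identify the minimax risk beyond constant factors. To our knowledge, the exact minimax risk of the unrestricted normal model was not known for any non-monotone design containing complete rows, including that of Wilks.

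\section{Methodology}\label{sec:method}
In this section, we define the rearrangement, state the lower bound, and give the procedures that attain it.

\subsection{Data Partition and Monotone Rearrangement}
There are $G\ge1$ classes, $p\ge2$ features and $N$ independent rows $x_j\sim N_p(\mu_{g_j},\Sigma)$. The means $\mu=(\mu_1,\dots,\mu_G)$ and the positive definite matrix $\Sigma$ are unknown. For row $j$, we observe the label $g_j$ and the entries in a nonempty set $S_j\subseteq[p]=\{1,\dots,p\}$. We call $S_j$ the \emph{pattern} and $|S_j|$ the \emph{length} of the row. The \emph{design} $\D=(g_j,S_j)_{j\le N}$ is fixed. Data missing completely at random are covered by conditioning on $\D$.

The \emph{monotone rearrangement} $\D^\downarrow$ is the design in which $S_j$ is replaced by $\{1,\dots,|S_j|\}$. For example, with $*$ marking a missing entry,
\[
\D=\begin{pmatrix}\bullet&\bullet&\bullet\\ *&\bullet&\bullet\\ \bullet&*&\bullet\\ *&\bullet&*\end{pmatrix},\qquad
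\D^\downarrow=\begin{pmatrix}\bullet&\bullet&\bullet\\ \bullet&\bullet&*\\ \bullet&\bullet&*\\ \bullet&*&*\end{pmatrix}.
\]
This is a change of experiment, not an operation on the observed values. Both designs have the same counts
\[
n_{gi}=\#\{j:g_j=g,\ |S_j|\ge i\},\qquad n_i=\sum_gn_{gi},\qquad \nu_i=n_i-G-i+1 .
\]
Throughout, each class has a complete row, and there are $n_p\ge p+G$ complete rows in total. Thus all $\nu_i\ge1$.

Fix class weights $r_g>0$ with sum one. A procedure returns probability densities $q_1,\dots,q_G$ on $\R^p$. With $f_g$ the density of $N_p(\mu_g,\Sigma)$, the loss and the minimax risk are
\[
L(q)=\sum_{g=1}^Gr_g\KL(f_g\,\|\,q_g),\qquad R(\D)=\inf_q\,\sup_{\mu,\Sigma}\,\E L(q).
\]

\subsection{The Lower Bound}
Let $\psi=\Gamma'/\Gamma$, and let $H(a)=\log\Gamma(\frac a2)-\frac a2\psi(\frac a2)+\frac a2$, which is the differential entropy of $\log\chi^2_a$. Define
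\begin{equation}\label{eq:rho}
\rho=\sum_{i=1}^p\left\{\frac12\sum_{g=1}^Gr_g\log\Big(1+\frac1{n_{gi}}\Big)+\frac12\psi\Big(\frac{\nu_i+i}2\Big)-\frac12\psi\Big(\frac{\nu_i+1}2\Big)+H(\nu_i)-H(\nu_i+1)\right\}.
\end{equation}

\begin{theorem}\label{th:lower}
For every design, $R(\D)\ge R(\D^\downarrow)=\rho$.
\end{theorem}
The proof is in Appendix \ref{app:lower}.

\subsection{The SOPE Algorithm and the Exact Minimax Risk}
List the distinct patterns as $O_1=[p],O_2,\dots,O_k$, with lengths $d_1\ge\dots\ge d_k$ and ties broken arbitrarily. Let $m_l$ rows have pattern $O_l$, and put $N_l=m_1+\dots+m_l$. Attach the labels to the rows by setting $v_j=(e_{g_j}',x_j')'\in\R^{G+p}$, where $e_g$ is the $g$th unit vector. Define
\[
T_l=\frac1{m_l}\sum_{j:S_j=O_l}v_jv_j'.
\]
Let $J_l$ be the matrix that selects the $G$ label coordinates and the features in $O_l$. The algorithm uses $T_l$ only through the observed block $J_lT_lJ_l'$.

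\begin{Algorithm}{(SOPE algorithm for multiple class missing data)}\label{alg}
\begin{enumerate}
\item Input: the matrices $J_lT_lJ_l'$ and the counts $m_l$, for $l=1,\dots,k$.
\item Initialize: $M_1\leftarrow T_1$.
\item For $2\le l\le k$, with $\gamma_l=m_l/N_l$:
\begin{equation}\label{eq:update}
\Pi_l\leftarrow M_{l-1}J_l'(J_lM_{l-1}J_l')^{-1}J_l,\qquad M_l\leftarrow M_{l-1}+\gamma_l\,\Pi_l(T_l-M_{l-1})\Pi_l' .
\end{equation}
\item Output: partition $M=M_k$ into labels $(e)$ and features $(x)$, and return
\[
\hat\mu=M_{xe}M_{ee}^{-1},\qquad\hat\Sigma=M_{xx}-M_{xe}M_{ee}^{-1}M_{ex}.
\]
\end{enumerate}
\end{Algorithm}
Since $\Pi_lM_{l-1}\Pi_l'\preceq M_{l-1}$, we have
\begin{equation}\label{eq:pd}
M_l\succeq(1-\gamma_l)M_{l-1}\succeq(N_1/N_l)\,T_1 ,
\end{equation}
so $\hat\Sigma$ is positive definite almost surely.

The \emph{plug-in densities} $q^{\rm P}_g$ are those of $N_p(\hat\mu_g,\hat\Sigma)$. The \emph{Student densities} $q^{\rm S}_g$ are defined one feature at a time. For a new point $x$, let $w_i=(e_g',x_1,\dots,x_{i-1})'$. Let $\hat\beta_i$ and $\hat\sigma_i^2$ be the coefficients and the residual variance of the regression of $x_i$ on $w_i$, computed from the second moment matrix $M_k$. Let $l(i)=\max\{l:d_l\ge i\}$, so that $N_{l(i)}=n_i$. Under $q_g^{\rm S}$,
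\begin{equation}\label{eq:student}
x_i\mid x_1,\dots,x_{i-1}\ \sim\ \hat\beta_i'w_i+\sqrt{\frac{n_i}{\nu_i}\,\hat\sigma_i^2(1+h_i)}\;t_{\nu_i},\qquad h_i=\frac1{n_i}\,w_i'[M_{l(i)}]_{G+i-1}^{-1}w_i ,
\end{equation}
where $[M]_a$ is the leading principal submatrix of order $a$.

We call a design \emph{$\varepsilon$-balanced} if every pattern that occurs has at least $\varepsilon N$ rows and every class has at least $\varepsilon N$ complete rows. It \emph{has a chain} if one can choose one pattern of each occurring length so that the chosen patterns are nested. In that case, we number the features so that the chosen patterns are the sets $[d_l]$. The other patterns are unrestricted.

\begin{theorem}\label{th:exact}
\textbf{(Exact minimax risk)} For every $\varepsilon>0$, there is a constant $C_\varepsilon$ such that the following holds for every $\varepsilon$-balanced design with $N\ge C_\varepsilon\,p^3/d_k^2$.
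\begin{itemize}
\item[(i)] $\sup_{\mu,\Sigma}\E L(q^{\rm P})$ equals the risk of the plug-in MLE under $\D^\downarrow$, which does not depend on $(\mu,\Sigma)$.
\item[(ii)] If $\D$ has a chain, then $q^{\rm S}$ is minimax among all procedures, and
\[
R(\D)=\sup_{\mu,\Sigma}\E L(q^{\rm S})=R(\D^\downarrow)=\rho .
\]
\end{itemize}
In particular, if every row has at least $\varepsilon p$ observed entries, it suffices that $N\ge C_\varepsilon\varepsilon^{-2}p$.
\end{theorem}

The proof is in Appendix \ref{app:exact}, and its idea is as follows. After whitening, the patterns become subspaces whose position depends on $\Sigma$. Let $\xi$ be their distance from a nested position. The leading term of the risk is then below its nested value by at least $c\,d_k\xi^2/N$. The remainder is not negligible compared with this gain when $\xi$ is small. However, a reflection symmetry makes it stationary at the nested position, and its second derivative is $O((p/N)^{3/2})$, with no further dependence on the dimension. The gain therefore exceeds the change in the remainder for every $\Sigma$.

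\subsection{Arbitrary Designs}
The next theorem needs neither balance nor a chain. Every incomplete row may have its own pattern, and incomplete rows may outnumber complete rows by any factor. Put
\[
\rho_0=\frac12\sum_{i=1}^p\Big(\frac i{n_i}+\sum_{g=1}^G\frac{r_g}{n_{gi}}\Big),\qquad \delta=\Big(\frac{p+G}{\min_gn_{gp}}\Big)^{1/4}.
\]

\begin{theorem}\label{th:all}
There are absolute constants $\delta_0,C>0$ such that, for every design with $\delta\le\delta_0$, an explicit non-iterative estimator of $(\mu,\Sigma)$ has plug-in densities $q$ satisfying
\[
(1-\delta^4)\rho_0\ \le\ \rho\ \le\ R(\D)\ \le\ \sup_{\mu,\Sigma}\E L(q)\ \le\ (1+C\delta)\rho_0 .
\]
\end{theorem}
The estimator consists of two least squares fits after a preliminary whitening. It is given with the proof in Appendix \ref{app:all}. We have not optimized the exponent $1/4$.

\section{Applications in Linear Discriminant Analysis with Non-monotone Missing Data}\label{sec:lda}
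Suppose that a new point belongs to class $g$ with probability $r_g$ and is observed on a fixed set $S\subseteq[p]$, which need not occur in the training data. Given densities $q_g$ with marginals $q_{g,S}$, we take the class probabilities proportional to $r_gq_{g,S}(x_S)$ and choose the most probable class. For plug-in densities, this is linear discriminant analysis (LDA), with scores
\[
\hat\mu_{g,S}'\hat\Sigma_{SS}^{-1}x_S-\tfrac12\hat\mu_{g,S}'\hat\Sigma_{SS}^{-1}\hat\mu_{g,S}+\log r_g .
\]
Consistency of the scores for monotone training data is shown in \cite{epem}. We obtain finite-sample bounds that are uniform in the parameters. Excess losses are measured against the Bayes rule that knows $(\mu,\Sigma)$ and observes $x_S$.

\begin{theorem}\label{th:lda}
Under the assumptions of Theorem \ref{th:exact}(ii), for all $\mu,\Sigma$ and $S$, the classifier based on $q^{\rm S}$ has expected excess logarithmic loss at most $\rho$ and expected excess misclassification probability at most $\sqrt{2\rho}$. Under the assumptions of Theorem \ref{th:all}, LDA with the estimator of that theorem satisfies the same bounds with $(1+C\delta)\rho_0$ in place of $\rho$.
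\end{theorem}
The proof is in Appendix \ref{app:lda}. We do not claim that these classification bounds are sharp.

\section{Examples}\label{sec:examples}
\textbf{The bivariate design of Wilks.} Take one class with $n$ complete pairs, $a$ rows with only the first feature, and $b$ rows with only the second. This design has a chain. If the three proportions are bounded below and $N$ is large enough, its minimax risk is exactly \eqref{eq:rho} with $n_1=n+a+b$ and $n_2=n$. It depends on $a$ and $b$ only through their sum, and its leading term is $1/(n+a+b)+3/(2n)$. The worst case is approached as the correlation tends to $\pm1$. At every fixed correlation, inequality \eqref{eq:final} below shows that SOPE has risk strictly less than $\rho$.

\medskip\noindent\textbf{Skipped visits and split forms.} Suppose that a fixed number of visits each supply equally many features, and that all dropout patterns occur along with any patterns of skipped visits. If the design is balanced, Theorem \ref{th:exact}(ii) applies once $N$ exceeds a constant multiple of $p$. The same holds for a questionnaire with equal blocks $A,B,C$ and forms $ABC$, $AB$, $AC$, $BC$. Its minimax risk is the same as if every short form had been $AB$.

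\medskip\noindent\textbf{Independently missing entries.} Fix $p$, take one class, and observe each entry of $N$ rows independently with probability $u\in(0,1)$, ignoring empty rows. Every pattern has a positive limiting frequency. Hence, almost surely, $R(\D)=\rho$ for all large $N$, and
\[
N\,R(\D)\longrightarrow\frac12\sum_{i=1}^p\frac{i+1}{\Pr\{\mathrm{Bin}(p,u)\ge i\}} .
\]

\section{Conclusion}
We have shown that the monotone rearrangement determines the minimax Kullback--Leibler risk of incomplete normal data. It does so exactly for sufficiently large balanced designs with a chain, where a one-pass algorithm is minimax, and up to a factor $1+O(\delta)$ in general. We have not proved that $R(\D)=\rho$ for every design and every sample size, and we know of no counterexample. Useful numerical values of $C_\varepsilon$, and the case in which missingness depends on the observed values, also remain open.

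\appendix

\section{Notation and Standard Facts}\label{app:facts}
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. We use three known facts.

\textbf{Wishart matrices.} Let $W=Z'Z/m$, where $Z$ is an $m\times p$ standard normal matrix and $m\ge p+4$. With probability at least $1-2e^{-mt^2/2}$, all eigenvalues of $W^{1/2}$ lie within $\sqrt{p/m}+t$ of one \cite[Theorem II.13]{ds}. For $t\ge1$, the probability that $\|W^{-1}\|^{1/2}\ge e\,t\,m/(m-p+1)$ is at most $t^{-(m-p)}$ \cite[Proposition 10.4]{hmt}. Integrating these tails, for every $a\ge1$ there is $C_a$ such that $m\ge C_ap$ implies
\begin{equation}\label{eq:wishart}
\E\|W-I\|^a\le C_a(p/m)^{a/2},\qquad\E\|W^{-1}\|^a\le C_a .
\end{equation}

\textbf{Ky Fan's inequality} \cite{bhatia}. The eigenvalue vector of a sum of symmetric matrices is majorized by the sum of their decreasingly ordered eigenvalue vectors.

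\textbf{Principal angles} \cite{bhatia}. Let $P,F$ be orthogonal projections of equal rank with principal angles $\vartheta_a\in[0,\pi/2]$. Then $\|P-F\|_F^2=2\sum\sin^2\vartheta_a$, and $P=e^XFe^{-X}$ for a skew-symmetric $X$ with $\|X\|_F^2=2\sum\vartheta_a^2$. Hence $\|X\|_F\le\frac\pi2\|P-F\|_F$.

\section{Proof of Theorem \ref{th:lower}}\label{app:lower}
Write the model as $x_i\mid x_1,\dots,x_{i-1}\sim N(\beta_i'w_i,\sigma_i^2)$. The parameters $(\beta_i,\sigma_i^2)\in\R^{G+i-1}\times(0,\infty)$, $i\le p$, are in bijection with $\theta=(\mu,\Sigma)$.

\medskip\noindent\textbf{(a) To show that $R(\D^\downarrow)\le\rho$.}
Suppose that $O_l=[d_l]$ for all $l$. Split the coordinates at step $l$ into observed ones ($o$), including the labels, and unobserved ones ($u$). The update \eqref{eq:update} replaces $M_{oo}$ by $(1-\gamma_l)M_{oo}+\gamma_l(T_l)_{oo}$. It leaves $M_{uo}M_{oo}^{-1}$ and $M_{uu}-M_{uo}M_{oo}^{-1}M_{ou}$ unchanged, and with them the regression of $x_i$ on $w_i$ for every $i>d_l$. By induction, $[M_l]_{G+d_l}$ is the empirical second moment matrix of the first $N_l$ rows.

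Thus $\hat\beta_i$ is the least squares estimate from the $n_i$ rows that contain feature $i$, $n_i\hat\sigma_i^2\sim\sigma_i^2\chi^2_{\nu_i}$ is the residual sum of squares, and $h_i$ is the leverage of the new point. In particular, $(\hat\mu,\hat\Sigma)$ is the MLE computed by EPEM.

For a new point from class $g$, we have $h_i=1/n_{gi}+b'V^{-1}b$. Here $b$ is the deviation of its first $i-1$ features from their sample mean in class $g$, and $V$ is the pooled scatter matrix, with $n_i-G$ degrees of freedom. Hotelling's distribution gives $1+h_i\sim(1+1/n_{gi})(1+\chi^2_{i-1}/\chi^2_{\nu_i+1})$, with independent chi-squares. Therefore, for all $\theta$,
\begin{equation}\label{eq:lev}
\E\log(1+h_i)=\log\Big(1+\frac1{n_{gi}}\Big)+\psi\Big(\frac{\nu_i+i}2\Big)-\psi\Big(\frac{\nu_i+1}2\Big).
\end{equation}
The prediction error divided by the scale in \eqref{eq:student} has exactly the $t_\nu$ distribution, with $\nu=\nu_i$. Its entropy is
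\[
\mathrm{Ent}(t_\nu)=\tfrac{\nu+1}2\big[\psi(\tfrac{\nu+1}2)-\psi(\tfrac\nu2)\big]+\log\big[\sqrt{\nu\pi}\,\Gamma(\tfrac\nu2)/\Gamma(\tfrac{\nu+1}2)\big].
\]
In the chain rule for $\E\KL(f_g\|q_g^{\rm S})$, the $i$th term is therefore
\begin{equation}\label{eq:term}
\mathrm{Ent}(t_\nu)+\tfrac12\E\log\frac{\chi^2_\nu(1+h_i)}{2\pi e\nu}=H(\nu)-H(\nu+1)+\tfrac12\E\log(1+h_i).
\end{equation}
Summing shows that $q^{\rm S}$ has constant risk $\rho$ under $\D^\downarrow$.

\medskip\noindent\textbf{(b) To construct priors with Bayes risk close to $\rho$ under $\D^\downarrow$.}
Take all of $\log\sigma_i^2\sim N(0,s_i)$ and $\beta_i\sim N(0,\tau_iI)$ independent. We choose $(s_i,\tau_i)$ successively for $i=1,\dots,p$.

Fix $i$ and drop it from the notation. Let $Y$ be the $n_i$ observed values of feature $i$, let $X$ be their regressor matrix, and let $(w,y)$ be the regressors and response of the new point. The pair $(X,w)$ is independent of $(\beta,\sigma)$, and its law is fixed by the earlier choices. The prior and the likelihood both factorize over $i$. Hence the $i$th term of the Bayes risk is the mutual information
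\[
I(\beta,\sigma;y\mid Y,X,w)=I(\beta;y\mid\sigma,Y,X,w)+I(\sigma;y\mid Y,X,w).
\]
The first summand equals $\frac12\E\log\{1+w'(X'X+\sigma^2\tau^{-1}I)^{-1}w\}$, which increases to $\frac12\E\log(1+h)$ as $\tau\to\infty$.

For the second, put $I_a=I(\sigma;\sigma^2\chi^2_a)$. The entropy of $\log\sigma^2+\log\chi^2_a$ is at least that of $\log\sigma^2$ and at most that of a normal variable with the same variance. So $I_a$ is finite, and $I_a=\frac12\log(2\pi es)-H(a)+o(1)$ as $s\to\infty$.

The residual sum of squares of $(Y,y)$ is distributed as $\sigma^2\chi^2_{\nu+1}$, so $I(\sigma;Y,y\mid X,w)\ge I_{\nu+1}$. The estimate $\hat\beta$ and the residual sum of squares of $Y$ are sufficient, and they are independent given $(\sigma,X,w)$. So $I(\sigma;Y\mid X,w)\le I_\nu+I(\sigma;\hat\beta\mid X)$. Subtracting,
\[
I(\sigma;y\mid Y,X,w)\ge I_{\nu+1}-I_\nu-I(\sigma;\hat\beta\mid X).
\]
For each fixed $X$, comparison with the law $N(0,\tau I)$ bounds the last information by $\E\sigma^2\,\tr(X'X)^{-1}/(2\tau)$. It is also at most $I(\sigma;\hat\beta-\beta\mid X)=I_{G+i-1}$, because $\beta$ is independent of $(\sigma,\hat\beta-\beta)$. By dominated convergence, it tends to zero as $\tau\to\infty$.

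Choosing first $s$ and then $\tau$ large, the $i$th term is at least \eqref{eq:term} minus any prescribed positive number, for all $G$ classes. Thus there are proper priors with Bayes risk arbitrarily close to $\rho$, and $R(\D^\downarrow)=\rho$.

\medskip\noindent\textbf{(c) To pass to an arbitrary design.}
For $t>0$, let $A_t$ be the $p\times p$ matrix with entries $(A_t)_{ab}=a^{b-1}t^b$. If $|S|=d$, its submatrix with rows $S$ and columns $[d]$ is a Vandermonde matrix times $\mathrm{diag}(t,\dots,t^d)$, so it is invertible. Multiplying the rows $S$ of $A_t$ by the inverse of this submatrix gives
\begin{equation}\label{eq:degenerate}
\big(\,I_d\ \ B_S(t)\,\big),\qquad B_S(t)=O(t)\quad(t\to0).
\end{equation}
Write $x_j=A_ty_j$, and put a fixed prior $\pi$ from (b) on the means and covariance matrix $\theta$ of the $y_j$. The loss is unchanged by this change of variables. By \eqref{eq:degenerate}, observing row $j$ is equivalent to observing $(I\ \,B_{S_j}(t))y_j$. For each $\theta$, the density $p_t(D\mid\theta)$ of these observations $D$ converges pointwise to their density $p_0(D\mid\theta)$ under $\D^\downarrow$.

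By Scheff\'e's lemma, the joint density of $\theta$, $D$ and a new point converges in $L^1$, and so do its marginals. Along a sequence $t\to0$, the Bayes predictive densities $q_{t,g}(y\mid D)$ therefore converge almost everywhere to $q_{0,g}(y\mid D)$. The Bayes risk is
\[
\sum_gr_g\iiint p_t(D\mid\theta)\Big\{f_g\log\frac{f_g}{q_{t,g}}-f_g+q_{t,g}\Big\}\,dy\,dD\,\pi(d\theta).
\]
It is at most $R(\D)$ for every $t>0$, and its integrand is nonnegative. By Fatou's lemma, $R(\D)$ is at least the Bayes risk of $\pi$ under $\D^\downarrow$. Part (b) now gives $R(\D)\ge\rho$. \hfill$\square$

\section{Proof of Theorem \ref{th:exact}}\label{app:exact}
In this appendix, $C$ denotes constants that depend only on $\varepsilon$. Balance implies $k\le1/\varepsilon$ and $G\le1/\varepsilon$. The hypothesis implies $N\ge C_\varepsilon p$. We use the following lemma, which is proved in Section \ref{app:linear}.

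\begin{lemma}\label{lem:linear}
Let $Q_1=I,Q_2,\dots,Q_k$ be orthogonal projections on a Euclidean space, with ranks $D_1\ge\dots\ge D_k$. Let $u_l$ be independent centered vectors with covariance $I/m_l$. Put $N_l=m_1+\dots+m_l$, $\gamma_l=m_l/N_l$, $b_l=1/N_{l-1}-1/N_l$, and
\[
a_1=u_1,\qquad a_l=a_{l-1}+\gamma_lQ_l(u_l-a_{l-1}).
\]
Then
\[
\E|a_k|^2\le\frac{D_1}{N_k}+\sum_{l=2}^kb_l(D_1-D_l)-\sum_{l=3}^k\gamma_lb_{l-1}\tr\{Q_l(I-Q_{l-1})\}.
\]
If the ranges are nested, the last sum vanishes and equality holds.
\end{lemma}

\noindent\textbf{(a) To reduce to projections.}
Write $\Sigma=AA'$ and $x_j=\mu_{g_j}+Az_j$, so that the $z_j$ are standard normal. Then $v_j=\tilde A(e_{g_j}',z_j')'$ with $\tilde A=\left(\begin{smallmatrix}I&0\\\mu&A\end{smallmatrix}\right)$. In the new coordinates, \eqref{eq:update} keeps its form with $J_l\tilde A$ in place of $J_l$, and it depends on this matrix only through its row space. Let $P_l$ be the orthogonal projection onto the span of the rows $O_l$ of $A$, and put $\tilde P_l=I_G\oplus P_l$. From now on, $T_l$ is computed from the $z_j$, the true parameters are $(0,I)$, and
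\begin{equation}\label{eq:pi}
\Pi_l=M_{l-1}\tilde P_l\,(\tilde P_lM_{l-1}\tilde P_l+I-\tilde P_l)^{-1}\tilde P_l .
\end{equation}
The loss of $q^{\rm P}$ is unchanged by this transformation. So is the loss of $q^{\rm S}$ when $A$ is lower triangular, and in case (ii) we take such an $A$.

Each risk is now a function of $(P_1,\dots,P_k)$, which \eqref{eq:pi} defines for all projections of ranks $d_1,\dots,d_k$. Let $F_l$ be the projection onto the first $d_l$ coordinates. Under $\D^\downarrow$ with triangular $A$, we have $P_l=F_l$ for all parameters. Thus it suffices for the upper bounds to show that the risk at $(P_l)$ is at most the risk at $(F_l)$.

\medskip\noindent\textbf{(b) To join $(P_l)$ to a nested position.}
Put $\phi_l=\|(I-P_{l-1})P_l\|_F^2$ and $\phi=\sum_{l\ge2}\phi_l$, noting that $\phi_2=0$. We claim that we may assume
\begin{equation}\label{eq:close}
\sum_l\|P_l-F_l\|_F^2\le C\phi .
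\end{equation}
In case (ii), patterns of equal length are consecutive, and one of them has $P_l=F_l$. For consecutive patterns of equal length, $\|P_l-P_{l-1}\|_F^2=2\phi_l$. The triangle inequality gives \eqref{eq:close}.

In case (i), put $\bar F_1=I$. Choose recursively a projection $\bar F_l\preceq\bar F_{l-1}$ of rank $d_l$ whose range contains that of $\bar F_{l-1}P_l$. Then $\bar F_lP_l=\bar F_{l-1}P_l$, so
\[
\|P_l-\bar F_l\|_F=\sqrt2\,\|(I-\bar F_{l-1})P_l\|_F\le\sqrt2\,\big(\phi_l^{1/2}+\|P_{l-1}-\bar F_{l-1}\|_F\big).
\]
Multiplying $A$ on the right by a suitable orthogonal matrix makes $\bar F_l=F_l$ for all $l$. This proves \eqref{eq:close}.

By Appendix \ref{app:facts}, there are skew-symmetric $X_l$ such that the paths $P_l(t)=e^{tX_l}F_le^{-tX_l}$ satisfy
\begin{equation}\label{eq:xi}
P_l(0)=F_l,\qquad P_l(1)=P_l,\qquad\xi^2:=\sum_l\|X_l\|_F^2\le C\phi .
\end{equation}

\medskip\noindent\textbf{(c) To bound derivatives without a dimension factor.}
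We have $\E T_l=\Lambda_l\oplus I_p$, where the diagonal matrix $\Lambda_l$ holds the class proportions in pattern $l$. Define
\[
T_l(s)=\E T_l+s(T_l-\E T_l),\qquad\eta=\max_l\|T_l-\E T_l\|,\qquad\kappa=2+\eta+\|T_1^{-1}\| .
\]
The letter $K$ stands for any quantity of the form $C\kappa^C$.

The feature block of $T_l$ is a normalized Wishart matrix. Its off-diagonal block has $G$ centered normal columns, each with covariance at most $I/m_l$. Also $\Lambda_1\succeq\varepsilon I$, and the Schur complement of $\Lambda_1$ in $T_1$ is $m_1^{-1}$ times a Wishart matrix with $m_1-G$ degrees of freedom. Hence \eqref{eq:wishart}, block inversion and the Cauchy--Schwarz inequality give, for large enough $C_\varepsilon$,
\begin{equation}\label{eq:moments}
\E[K\eta^a]\le C(p/N)^{a/2},\qquad a=0,1,2,3 .
\end{equation}

Run the algorithm with $T_l(s)$ and $P_l(t)$, for $(s,t)\in[0,1]^2$. Call a smooth matrix function $Y(s,t)$ \emph{tame} if, on this square and for $a=0,1,2,3$,
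\[
\|\partial_s^aY\|\le K\eta^a,\qquad\|\partial_s^a\partial_tY\|_F\le K\eta^a\xi,\qquad\|\partial_s^a\partial_t^2Y\|_1\le K\eta^a\xi^2 .
\]
The functions $T_l(s)$ are tame. So are the $\tilde P_l(t)$, because $\partial_tP_l=[X_l,P_l]$ and $\partial_t^2P_l=[X_l,[X_l,P_l]]$. Sums, transposes and submatrices of tame functions are tame. The same holds for products, by the Leibniz rule and
\[
\|YZ\|_F\le\|Y\|\|Z\|_F,\qquad\|YZ\|_1\le\|Y\|\|Z\|_1,\qquad\|YZ\|_1\le\|Y\|_F\|Z\|_F .
\]
If $Y$ is tame and $\|Y^{-1}\|\le K$, repeated use of $\partial(Y^{-1})=-Y^{-1}(\partial Y)Y^{-1}$ shows that $Y^{-1}$ is tame.

Each $T_l(s)$ is positive semidefinite, and $T_1(s)\succeq K^{-1}I$. By \eqref{eq:pd}, $M_l\succeq K^{-1}I$. The matrix inverted in \eqref{eq:pi} and all principal submatrices of $M_l$ satisfy the same bound. The algorithm has at most $1/\varepsilon$ steps. Therefore $M_l$, $\hat\mu$, $\hat\Sigma$ and $\hat\Sigma^{-1}$ are tame. So are, uniformly in $0\le i\le p$, the matrices
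\[
U_{l,i}=[M_l]_{G+i}^{-1}\oplus0_{p-i}.
\]

At $s=0$, induction gives $\Pi_l=\tilde P_l$ and $M_l=\bar\Lambda_l\oplus I$, where $\bar\Lambda_l$ holds the class proportions in the first $N_l$ rows. So $M_l(0,t)$ does not depend on $t$. Writing dots for derivatives in $t$ and integrating in $s$, we obtain at $s=1$
\begin{equation}\label{eq:small}
\|\dot M_l\|_F\le K\eta\xi,\qquad\|\dot U_{l,i}\|_F\le K\eta\xi,\qquad\|\ddot U_{l,i}\|_1\le K\eta\xi^2 .
\end{equation}

The plug-in loss is
\[
\ell(s,t)=\tfrac12\big\{\tr\hat\Sigma^{-1}+\log\det\hat\Sigma-p+\tr\big(\hat\Sigma^{-1}\hat\mu\,\mathrm{diag}(r)\,\hat\mu'\big)\big\}.
\]
Since $\partial_s\log\det\hat\Sigma=\tr(\hat\Sigma^{-1}\partial_s\hat\Sigma)$, the derivative $\partial_s^3\partial_t^2\ell$ is a sum of boundedly many traces of products of derivatives of tame matrices. Each product carries three derivatives in $s$ and two in $t$, so its trace norm is at most $K\eta^3\xi^2$. At $s=0$, we have $\hat\mu=0$ and $\hat\Sigma=I$. Taylor's formula in $s$ with integral remainder gives
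\begin{equation}\label{eq:taylor}
\ell(1,t)=\ell_2(t)+\ell_3(t),\qquad|\ddot\ell_3(t)|\le K\eta^3\xi^2,
\end{equation}
where
\[
\ell_2(t)=\tfrac14\|\partial_s\hat\Sigma(0,t)\|_F^2+\tfrac12\sum_gr_g|\partial_s\hat\mu_g(0,t)|^2 .
\]

\medskip\noindent\textbf{(d) To compare the quadratic terms.}
Let $\Delta_l$ be the feature block of $\partial_sM_l$ at $s=0$, so that $\partial_s\hat\Sigma(0,t)=\Delta_k$. At $s=0$, the matrix $T_l(s)-M_{l-1}$ is supported on the label block. The terms containing $\partial_s\Pi_l$ therefore do not contribute to $\Delta_l$, and
\[
\Delta_1=Z_1,\qquad\Delta_l=\Delta_{l-1}+\gamma_lP_l(Z_l-\Delta_{l-1})P_l,\qquad Z_l=\frac1{m_l}\sum_{j:S_j=O_l}(z_jz_j'-I).
\]
On the space of symmetric matrices with the Frobenius inner product, $Z_l$ has covariance $2/m_l$ times the identity. So Lemma \ref{lem:linear} applies to $\Delta_l/\sqrt2$, with $Q_l(Y)=P_lYP_l$. Put $V=P_lP_{l-1}P_l$. Then $0\preceq V\preceq P_l$ and $\tr V=d_l-\phi_l$, whence at $t=1$
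\[
\tr\{Q_l(I-Q_{l-1})\}=\tfrac12(d_l^2+d_l)-\tfrac12\{(\tr V)^2+\tr V^2\}\ge\tfrac12d_l\phi_l .
\]

For the means, pad $e_g$ with zeros. We have $\Pi_l'e_g=e_g$ and $\Pi_lM_{l-1}e_g=M_{l-1}e_g$, so
\[
M_le_g=(1-\gamma_l)M_{l-1}e_g+\gamma_l\Pi_lT_l(s)e_g .
\]
Let $m_{gl}$ rows of class $g$ have pattern $O_l$, let $\bar z_{gl}$ be their mean, and let $\hat\mu_{g,l}$ be the estimate read from $M_l$. The last identity says that the estimate is unchanged if $m_{gl}=0$, and otherwise that
\[
\binom{0}{\hat\mu_{g,l}-\hat\mu_{g,l-1}}=\frac{m_{gl}}{m_{g1}+\dots+m_{gl}}\;\Pi_l\binom{0}{s\bar z_{gl}-\hat\mu_{g,l-1}} .
\]
Its derivative at $s=0$ is the recursion of Lemma \ref{lem:linear}, with $Q_l=P_l$ and counts $m_{gl}$, over the patterns that occur in class $g$. The expected mean terms are thus no larger at $t=1$ than at $t=0$. For the covariance term, balance gives $\gamma_lb_{l-1}\ge\varepsilon^2/N$. Altogether,
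\begin{equation}\label{eq:gain}
\E\ell_2(1)\le\E\ell_2(0)-\frac{\varepsilon^2d_k}{4N}\,\phi .
\end{equation}

\medskip\noindent\textbf{(e) To bound the Student correction.}
Set $s=1$ and condition on the training data. Let $v=(e_g',z')'$ be a new point with $z\sim N_p(0,I)$. Write $\E_z$ and $|\cdot|_4$ for the expectation and the $L^4$ norm over $z$. Linear forms in $v$ with unit coefficient vector have bounded eighth moments. By the singular value decomposition,
\begin{equation}\label{eq:quadform}
|v'Yv|_4\le C\|Y\|_1\quad\text{for every matrix }Y .
\end{equation}
Let $y_i=(z_i-\hat\beta_i'w_i)^2/\hat\sigma_i^2$. Then
\[
y_i=v'(U_{k,i}-U_{k,i-1})v,\qquad h_i=v'U_{l(i),i-1}v/n_i .
\]
Up to a constant that does not depend on $t$, $\log\{q^{\rm P}_g(z)/q^{\rm S}_g(z)\}$ equals $\frac12\sum_i\Phi_i(y_i,h_i)$, where
\[
\Phi_i(y,h)=\log(1+h)+(\nu_i+1)\log\Big(1+\frac y{n_i(1+h)}\Big)-y .
\]
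We claim that
\begin{equation}\label{eq:corr}
\E_z\Big|\partial_t^2\sum_i\Phi_i(y_i,h_i)\Big|\le K\eta\xi^2\,p/N .
\end{equation}

Each $U_{l,i}-U_{l,i-1}$ has rank one and norm at most $K$. Together with \eqref{eq:small} and \eqref{eq:quadform}, this gives
\begin{equation}\label{eq:h}
|y_i|_4\le K,\qquad|h_i|_4\le\frac{Kp}N,\qquad|\dot h_i|_4\le\frac{K\sqrt p\,\eta\xi}N,\qquad|\ddot h_i|_4\le\frac{K\eta\xi^2}N .
\end{equation}
Let $B$ be the inverse of the lower triangular Cholesky factor of $M_k$, so that $y_i=(Bv)_{G+i}^2$. Differentiating $BM_kB'=I$ gives $\dot BB^{-1}+(\dot BB^{-1})'=-B\dot M_kB'$. As $\dot BB^{-1}$ is lower triangular, $\|\dot BB^{-1}\|_F\le\|B\dot M_kB'\|_F$. Thus $\|\dot B\|_F\le K\eta\xi$, and
\begin{equation}\label{eq:ydot}
\sum_i|\dot y_i|_4^2\le K\|\dot B\|_F^2\le K\eta^2\xi^2 .
\end{equation}

Put $\alpha_i=(\nu_i+1)/n_i\in(0,1]$. For $y,h\ge0$, direct differentiation gives
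\[
\partial_y\Phi_i=\frac{\alpha_i}{1+h+y/n_i}-1,\qquad\partial_h\Phi_i=\frac1{1+h}-\frac{\alpha_iy}{(1+h)(1+h+y/n_i)},
\]
and consequently
\[
|\partial_h\Phi_i|\le1+y,\qquad|\partial_y^2\Phi_i|\le1/n_i,\qquad|\partial_y\partial_h\Phi_i|\le1,\qquad|\partial_h^2\Phi_i|\le1+2y .
\]
The chain rule splits the derivative in \eqref{eq:corr} into five sums. By \eqref{eq:h}, \eqref{eq:ydot} and H\"older's inequality, the sums containing $\ddot h_i$, $\dot y_i^2$, $\dot y_i\dot h_i$ and $\dot h_i^2$ have $L^1$ norms at most
\[
K\eta\xi^2p/N,\qquad K\eta^2\xi^2/N,\qquad K\eta^2\xi^2p/N,\qquad K\eta^2\xi^2p^2/N^2,
\]
respectively. Each is within the bound \eqref{eq:corr}, because $\eta\le\kappa$ and $p\le N$.

The fifth sum is $\sum_i\omega_i\ddot y_i$, with $\omega_i=\partial_y\Phi_i(y_i,h_i)$. Since $U_{k,0}$ is constant, summation by parts turns it into
\[
\omega_p\,v'\ddot U_{k,p}v+\sum_{i<p}(\omega_i-\omega_{i+1})\,v'\ddot U_{k,i}v .
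\]
For every $i$, we have $|\omega_i|\le1-\alpha_i+h_i+y_i/n_i$, so $|\omega_i|_4\le Kp/N$. For all but at most $k$ indices, $l(i)=l(i+1)=l$. For those indices,
\[
|\omega_i-\omega_{i+1}|\le\frac{1+v'(U_{l,i}-U_{l,i-1})v+y_i+y_{i+1}}{n_i},
\]
which has $L^4$ norm at most $K/N$. Hence $|\omega_p|_4+\sum_{i<p}|\omega_i-\omega_{i+1}|_4\le Kp/N$. As $|v'\ddot U_{k,i}v|_4\le K\eta\xi^2$, this proves \eqref{eq:corr}.

\medskip\noindent\textbf{(f) To conclude by symmetry.}
Let $\mathcal R(t)$ be the risk at $(P_l(t))$, of $q^{\rm P}$ in case (i) and of $q^{\rm S}$ in case (ii). Put $\mathcal E(t)=\mathcal R(t)-\E\ell_2(t)$. The integrands and their first two derivatives are bounded, uniformly in $t$, by $K$ times a polynomial in $|z|$ with nonrandom coefficients. We may therefore differentiate under the expectation. By \eqref{eq:moments}, \eqref{eq:taylor} and \eqref{eq:corr},
\[
|\ddot{\mathcal E}(t)|\le C(p/N)^{3/2}\xi^2,\qquad0\le t\le1 .
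\]

Next we show that $\dot{\mathcal E}(0)=0$, an instance of symmetric criticality \cite{palais}. Let $\Omega$ be a diagonal matrix of signs. The map $z\mapsto\Omega z$ preserves the standard normal law and each $F_l$, and both procedures are equivariant under it. Replacing all $X_l$ by $\Omega X_l\Omega$ thus leaves the function $\mathcal E$ unchanged. Now $\dot{\mathcal E}(0)$ is linear in $(X_1,\dots,X_k)$. The average of $\Omega X_l\Omega$ over all $\Omega$ is the diagonal part of $X_l$, which is zero. So $\dot{\mathcal E}(0)=0$.

It follows that $\mathcal E(1)-\mathcal E(0)\le C(p/N)^{3/2}\xi^2$. With \eqref{eq:xi} and \eqref{eq:gain},
\begin{equation}\label{eq:final}
\mathcal R(1)\le\mathcal R(0)-\Big\{\frac{\varepsilon^2d_k}{4N}-C\Big(\frac pN\Big)^{3/2}\Big\}\phi\le\mathcal R(0)-\frac{\varepsilon^2d_k}{8N}\,\phi ,
\end{equation}
provided that $N\ge C_\varepsilon p^3/d_k^2$ with $C_\varepsilon$ large enough.

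In case (ii), $\mathcal R(0)=\rho$ by Appendix \ref{app:lower}(a), and Theorem \ref{th:lower} gives the matching lower bound. In case (i), $\mathcal R(0)$ is the risk of the plug-in MLE under $\D^\downarrow$. To see that it is approached, take $A=A_t$ from \eqref{eq:degenerate} and let $t\to0$. Then $P_l\to F_l$, and the risk converges to $\mathcal R(0)$ by dominated convergence, since the loss is at most $pK$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:linear}}\label{app:linear}
Write $\mathrm{Cov}(a_l)=I/N_l+V_l$. Since $(1-\gamma_l)^2/N_{l-1}+\gamma_l^2/m_l=1/N_l$, independence gives
\[
V_1=0,\qquad V_l=(I-\gamma_lQ_l)V_{l-1}(I-\gamma_lQ_l)+b_l(I-Q_l).
\]
By induction, $V_l\succeq b_l(I-Q_l)\succeq0$ for $l\ge2$. Taking traces,
\[
\tr V_l=\tr V_{l-1}+b_l(D_1-D_l)-(2\gamma_l-\gamma_l^2)\tr(Q_lV_{l-1}).
\]
For $l\ge3$, the subtracted term is at least $\gamma_lb_{l-1}\tr\{Q_l(I-Q_{l-1})\}$. Summing over $l$ proves the inequality. If the ranges are nested, induction gives $Q_lV_{l-1}=Q_lV_l=0$, and equality holds. \hfill$\square$

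\section{Proof of Theorem \ref{th:all}}\label{app:all}
Here $c$ and $C$ are absolute constants, $n=\min_gn_{gp}$, and $\delta_0$ is sufficiently small.

\medskip\noindent\textbf{(a) To compare $\rho$ and $\rho_0$.}
We use $\psi'(a)\ge1/a+1/(2a^2)$ and $\nu_i+i\le n_i$. First, $\psi(\frac{\nu_i+i}2)-\psi(\frac{\nu_i+1}2)\ge(i-1)/n_i$. Second, $H'(a)=\frac12-\frac a4\psi'(\frac a2)\le-1/(2a)$, so $H(\nu_i)-H(\nu_i+1)\ge1/(2n_i)$. Finally, $\log(1+1/n_{gi})\ge(1-1/n)/n_{gi}$. Hence $\rho\ge(1-\delta^4)\rho_0$. By Theorem \ref{th:lower}, only the upper bound remains.

\medskip\noindent\textbf{(b) To define the estimator.}
Set aside $\lceil\delta n_{gp}\rceil$ complete rows from each class $g$ as a pilot sample. Its pooled sample covariance matrix has $m$ degrees of freedom, where
\[
m\ge\delta n_p/2\ge p/(2\delta^3).
\]
The remaining rows have counts $n_{gi}'\ge(1-2\delta)n_{gi}$, with totals $n_i'$. All sums over $j$ below run over these rows.

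Condition on the pilot sample, and change coordinates so that its covariance matrix is $I$. We keep the names $x_j,\mu_g,\Sigma$ in the new coordinates. Row $j$ now reveals $P_jx_j$, for a known orthogonal projection $P_j$ of rank $|S_j|$. Define matrices $A_g$ and an operator $\mathcal A$ on symmetric matrices by
\[
A_g=\sum_{j:g_j=g}P_j,\qquad\mathcal A(Y)=\sum_jP_jYP_j ,
\]
and put
\[
\hat\mu_g=A_g^{-1}\sum_{j:g_j=g}P_jx_j,\qquad u_j=P_j(x_j-\hat\mu_{g_j}),\qquad\check\Sigma=\mathcal A^{-1}\Big(\sum_ju_ju_j'\Big).
\]
Let $\hat\Sigma$ be obtained from $\check\Sigma$ by raising every eigenvalue below $1-\delta$ to $1-\delta$. This is the Frobenius projection onto the convex set $\mathcal C=\{Y\succeq(1-\delta)I\}$. The estimator is $(\hat\mu,\hat\Sigma)$, mapped back to the original coordinates.

\medskip\noindent\textbf{(c) To bound the quadratic errors.}
The complete rows give $A_g\succeq n_{gp}'I$ and $\mathcal A\succeq n_p'\,\mathrm{Id}$. The summands of $A_g$ and $\mathcal A$ are projections of ranks $|S_j|$ and $|S_j|(|S_j|+1)/2$. Ky Fan's inequality and the convexity of $1/x$ yield
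\begin{equation}\label{eq:kyfan}
\tr A_g^{-1}\le\sum_i\frac1{n_{gi}'},\qquad\tr\mathcal A^{-1}\le\sum_i\frac i{n_i'} .
\end{equation}

Let $\lambda=\max(1,\|\Sigma\|)$. The estimate $\hat\mu_g$ is unbiased with covariance at most $\lambda A_g^{-1}$. The stacked residual vector $(u_j)$ is an orthogonal projection of $(P_j(x_j-\mu_{g_j}))$. It is therefore centered normal with covariance at most $\lambda I$. For symmetric $Y$, we have $\langle Y,\check\Sigma\rangle=\sum_ju_j'P_j\mathcal A^{-1}(Y)P_ju_j$, so
\[
\mathrm{Var}\langle Y,\check\Sigma\rangle\le2\lambda^2\sum_j\|P_j\mathcal A^{-1}(Y)P_j\|_F^2=2\lambda^2\langle Y,\mathcal A^{-1}Y\rangle .
\]
The total variance of $\check\Sigma$ is thus at most $2\lambda^2\tr\mathcal A^{-1}$.

For the bias, put $B_j=P_jA_{g_j}^{-1}P_j$. Then $\E u_ju_j'=P_j\Sigma P_j+E_j$, where
\[
E_j=-B_j\Sigma P_j-P_j\Sigma B_j+P_j\mathrm{Cov}(\hat\mu_{g_j})P_j,\qquad\|E_j\|_F\le3\lambda\|B_j\|_F .
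\]
Within a class, $\sum_j\tr B_j=p$ and $\|B_j\|\le2/n$. Hence $\sum_j\|E_j\|_F^2\le18\lambda^2Gp/n$. Since $E_j=P_jE_jP_j$, the Cauchy--Schwarz inequality gives
\[
\Big\langle Y,\mathcal A^{-1}\sum_jE_j\Big\rangle^2\le\langle Y,\mathcal A^{-1}Y\rangle\sum_j\|E_j\|_F^2 .
\]
The squared Frobenius norm of the bias is therefore at most $36\lambda^2\delta^4p/n_p$. Using \eqref{eq:kyfan} and $\rho_0\ge p/(2n_p)$, we obtain
\begin{equation}\label{eq:quad}
\E\Big[\tfrac12\sum_gr_g|\hat\mu_g-\mu_g|^2+\tfrac14\|\check\Sigma-\Sigma\|_F^2\ \Big|\ \text{pilot}\Big]\le\lambda^2(1+C\delta)\rho_0 .
\end{equation}

\medskip\noindent\textbf{(d) To bound the Kullback--Leibler risk.}
On the convex set $\{Y\succeq bI\}$, with $0<b\le1$, the Hessian of $-\log\det$ is at most $b^{-2}$ times the identity. If $\Sigma$ and $\hat\Sigma$ both lie in this set, then
\begin{equation}\label{eq:kl}
L(q)\le b^{-2}\Big\{\tfrac12\sum_gr_g|\hat\mu_g-\mu_g|^2+\tfrac14\|\hat\Sigma-\Sigma\|_F^2\Big\}.
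\end{equation}
As a function of the pilot sample, $\Sigma^{-1}$ has the eigenvalues of the matrix $W$ in Appendix \ref{app:facts}. Put $\zeta=\|\Sigma^{-1}-I\|$. Since $\sqrt{p/m}\le\sqrt2\,\delta^{3/2}$,
\[
\Pr(\zeta>\delta)\le2e^{-cm\delta^2}\le2e^{-cp/(2\delta)} .
\]

If $\zeta\le\delta$, then $\Sigma\in\mathcal C$ and $\lambda\le1/(1-\delta)$. Projection onto $\mathcal C$ does not increase the distance to $\Sigma$. By \eqref{eq:quad} and \eqref{eq:kl}, the conditional risk is at most $(1+C\delta)\rho_0$.

In general, $\Sigma\succeq(1+\zeta)^{-1}I$, so the distance from $\Sigma$ to $\mathcal C$ is at most $\sqrt p\,\zeta$. Thus $\|\hat\Sigma-\Sigma\|_F\le\|\check\Sigma-\Sigma\|_F+\sqrt p\,\zeta$, and the conditional risk is at most $C(1+\zeta)^2(\lambda^2\rho_0+p\zeta^2)$. By \eqref{eq:wishart} and H\"older's inequality, the event $\zeta>\delta$ contributes at most
\[
C\Big(\rho_0+\frac{p^2}m\Big)e^{-cp/\delta}\le C\Big(1+\frac p\delta\Big)e^{-cp/\delta}\rho_0\le C\delta\rho_0 .
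\]
Adding the two contributions proves the theorem. \hfill$\square$

\section{Proof of Theorem \ref{th:lda}}\label{app:lda}
Condition on the training data. Consider the two joint densities $r_gf_{g,S}(x_S)$ and $r_gq_{g,S}(x_S)$ of the label and the observed features. Their Kullback--Leibler divergence is at most $L(q)$, since marginalization does not increase it. By the chain rule, this divergence is the excess logarithmic loss plus the nonnegative divergence between the two laws of $x_S$. So the excess logarithmic loss is at most $L(q)$.

Let $g^*$ and $\hat g$ be the classes chosen at $x_S$ by the Bayes rule and by our rule. Because $\hat g$ maximizes $r_gq_{g,S}$,
\[
r_{g^*}f_{g^*,S}-r_{\hat g}f_{\hat g,S}\le\sum_gr_g|f_{g,S}-q_{g,S}| .
\]
Integrating and applying Pinsker's inequality bounds the excess misclassification probability by $\sqrt{2L(q)}$. Taking expectations and using Jensen's inequality, the claims follow from Theorems \ref{th:exact} and \ref{th:all}. \hfill$\square$

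\end{document}
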